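# The Cost of Posting Prices in Advance in AutoML Marketplaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An AutoML marketplace can charge for model quality by posting a price curve, running a search, and letting the buyer purchase any model the search finds. The curve is then fixed before the platform knows what it will have to sell. We determine how much revenue this costs, compared with pricing the discovered models in hindsight. Our main result is that, whenever buyers weakly prefer better models, hindsight revenue is at most a constant times the *geometric mean* of posted revenue and total welfare. This holds for every search process. Consider a market with $T$ search steps, $|Q|$ quality levels, $n$ buyer types, and nonzero values within a factor $H$ of each other. We show that the worst-case loss is a factor of

$$\Theta\big(\min\{T,\ \sqrt{|Q|},\ \sqrt n,\ \sqrt{1+\ln H}\}\big).$$

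The last three terms are the square roots of the bounds that standard pricing arguments give. For independent random search, the worst-case loss in terms of $T$ falls to $\Theta(\log T/\log\log T)$. For Markov search it remains $\Omega(T)$ even if each price is quoted only when its model is discovered.

## 1 Introduction

A seller who offers several versions of a product usually knows which versions exist. It can then space their prices so that cheap versions do not draw buyers away from expensive ones. A platform that sells the output of a model search lacks this knowledge, because its product line is random.

Han et al. [1] propose such a market. The platform publishes a price $x(q)$ for every performance metric $q$ and then searches over datasets and models. The metrics it finds follow a Markov chain, and the buyer may purchase any of the resulting models. Their work optimizes over price curves and measures revenue as a share of welfare. That measure mixes two losses: the platform does not know the buyer's values, and it does not know the outcome of its own search. We isolate the second loss and ask: *how much more could the platform earn if it set prices after seeing the models?*

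We answer with bounds that are tight up to constant factors.

i) **A square law.** If hindsight pricing earns a share $\sigma$ of welfare, some curve posted in advance earns a share $\Omega(\sigma^2)$. The curve is built from optimal menus for independently simulated searches.

ii) **The worst-case loss.** We obtain the bound in the abstract, and one family of Markov chains matches all four terms at once. For a uniform prior on $n$ types, the loss is $O(\sqrt{\log n})$.

iii) **The role of the search.** With independent draws the loss is $\Theta(\log T/\log\log T)$ in the worst case. With a time-homogeneous chain it can be $\Omega(T)$, even for prices that depend on the entire past.

iv) **The role of order.** The square law fails if buyers disagree about which models are better.

The upper bounds are constructive. They give a polynomial-time approximation algorithm for the pricing problem that [1] solves by mixed integer programming.

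## 2 Related Work

**Item Pricing.** With negligible discovery cost, the pricing problem of [1] is a unit-demand item pricing problem. Standard arguments [2, 3] price for a single type, sell a single item, or use a single price. They bound our loss by $n$, $|Q|$ and $1+\ln H$, respectively, and we know of no better earlier bounds. Chawla et al. [4] give an approximation scheme for totally ordered items whose availability is certain. Like them, we price a quality level by the cheapest way to obtain at least that quality, and then scale prices down. Our lower bounds use the threshold valuations of the FedEx problem [5], with the usual equal-revenue weights.

**Pricing under Uncertain Supply.** Contention resolution schemes for revenue [6, 7] also price a random set of available items. There the seller sees the set before choosing prices, as in our benchmark. Comparisons of uniform and discriminatory prices [8, 9], and of ordinary and clairvoyant firms [10], give the stronger seller information about demand. Our benchmark learns nothing about the buyer. It is the wait-and-see value of stochastic programming [11].

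**Pricing from Samples.** Setting prices from an independent sample, and exploiting its symmetry with the real input, is a familiar idea [12, 13]. The new step here is to compare two multi-item menus through the overlap of intervals on each buyer's value axis.

## 3 The Market and the Hindsight Benchmark

**Basic Setup.** Let $Q$ be a finite, totally ordered set of metrics. A search produces $q_1,\dots,q_T$, and $S=\{q_1,\dots,q_T\}$ is the set of metrics it finds. Our upper bounds allow any distribution of $S$ unless stated otherwise. Our lower bounds use Markov chains, which may be time-dependent as in [1].

**Buyers.** There are $n$ types. Type $\theta$ has probability $\mu(\theta)>0$, independently of $S$, and value $v^\theta(q)\ge0$ for metric $q$. We add one assumption to [1]: *each $v^\theta$ is nondecreasing*. Metrics worthless to every type are deleted, and an empty $S$ contributes zero to all quantities below.

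As in the pricing program of [1], discovery cost is negligible, so the buyer sees all of $S$. Given a curve $x:Q\to[0,\infty]$, she buys a metric in $S$ maximizing $v^\theta(q)-x(q)$, or nothing if all utilities are negative. Ties go to the higher payment. Remark 4.5 treats positive cost.

**Revenue and Welfare.** Let $\mathrm{rev}(x,S)$ be the expected payment over types, and let $\mathrm{opt}(S)=\max_x\mathrm{rev}(x,S)$. Fix a maximizer $x_S$ that is infinite outside $S$. Define the mean value and the monopoly revenue of a metric by

$$W(q)=\sum_\theta\mu(\theta)v^\theta(q),\qquad w(q)=\max_p\ p\Pr_\theta[v^\theta(q)\ge p].$$

Both are nondecreasing. We compare four quantities:

$$\mathrm{Post}=\max_x\mathbb E\,\mathrm{rev}(x,S),\qquad \mathrm{Hind}=\mathbb E\,\mathrm{opt}(S),$$

$$\mathrm{Wel}=\mathbb E\,W(\max S),\qquad \mathrm{Top}=\mathbb E\,w(\max S).$$

Post is the optimal revenue in the market of [1]. Top is the optimal revenue of a platform that offers only the best model found. A random curve drawn independently of $S$ earns at most Post in expectation.

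**Definition 3.1 (Cost of Advance Posting).** When $\mathrm{Post}>0$, let $\mathrm{CAP}=\mathrm{Hind}/\mathrm{Post}$.

**Key Challenges.** A price that suits one search outcome can undercut many other models in another. Moreover, two independent searches may have no metric in common, so a menu designed for one must be extended to metrics it never priced. The next section addresses both problems.

## 4 Bounding the Cost of Advance Posting

**Pricing from a simulated search.** We simulate a search $S'$ and compute its optimal menu. We then price each metric at one third of the cheapest menu entry that is at least as good:

$$\bar x_{S'}(q)=\min\{x_{S'}(q'):q'\ge q\},\qquad y(q)=\bar x_{S'}(q)/3 .$$

One simulation suffices when $W(\max S)$ is roughly constant. In general we join several simulations at random cut points.

**Theorem 4.1 (Square Law).** *For every distribution of $S$,*

$$\mathrm{Hind}\le34\sqrt{\mathrm{Post}\cdot\mathrm{Wel}}.$$

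To see the idea, suppose a type buys a model worth $u$ at price $p$ in hindsight, and associate the interval $(u-p/3,u]$ with this purchase. If the intervals from the real and simulated searches overlap, and the real purchase is no better than the simulated one, the type pays at least half the overlap under $y$. Exchangeability makes the second condition cost only a factor of two. Finally, two independent copies of a random interval of mean length $a$ inside $[0,V]$ have mean overlap at least $a^2/V$. Appendix A.1 gives the proof.

**Offering inferior models.** The market in [1] deliberately offers models that are worse than the best one found. These can divert buyers from the best model, but the damage is bounded.

**Proposition 4.2.** $\mathrm{Top}\le22\,\mathrm{Post}$.

Let $H$ be the ratio of the largest to the smallest nonzero value, let $\mu_{\min}=\min_\theta\mu(\theta)$, and put

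$$L=\min\{n,\ 1+\ln H,\ 1+\ln(1/\mu_{\min})\}.$$

**Theorem 4.3.** *For every distribution of $S$,*

$$\mathrm{CAP}\le\min\{22\,T,\ 10\sqrt{|Q|},\ 160\sqrt L\}.$$

The bound in $L$ follows from the two preceding results. The bound in $|Q|$ needs a separate second-moment argument. Appendices A.2 and A.3 contain the proofs.

**Computing the curve.** The constructions only require menus for fixed sets of ordered items. For these, Theorem 1.1 of [4] computes a $(1+\epsilon)$-approximately optimal pricing in polynomial time, for any fixed $\epsilon>0$ and explicitly listed types.

**Corollary 4.4.** *Given explicit lists of types and trajectories with their probabilities, a randomized polynomial-time algorithm finds a curve with expected revenue*

$$\Omega\big(\mathrm{Hind}/\min\{T,\sqrt{|Q|},\sqrt L\}\big).$$

Since $\mathrm{Hind}\ge\mathrm{Post}$, this also approximates the optimal curve. With $n$ equally likely types, the factor is $O(\sqrt{\log n})$ for any number of metrics and trajectories.

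**Remark 4.5.** Suppose each step costs the buyer $c>0$ and she stops optimally. Then the curve $x/2$ collects model payments of at least $\frac12\mathbb E\,\mathrm{rev}(x,S)-cT$. This is the standard discounting argument (see, e.g., [14]), given in Appendix A.3. Our revenue guarantees therefore survive with a further factor of two and an additive loss of $cT$.

## 5 Reducing the Cost through Independent Restarts

Many search procedures consist of independent runs. For these, the loss depends mainly on the length of one run.

**Theorem 5.1.** *Let $S=R_1\cup\dots\cup R_N$, where the $R_j$ are independent and $|R_j|\le\ell$. If $T=N\ell\ge3$, then*

$$\mathrm{CAP}=O\Big(\ell\,\frac{\log T}{\log\log T}\Big).$$

The runs need not be identically distributed. Ordinary random search is the case $\ell=1$.

The proof, in Appendix B, cuts $Q$ into intervals that the search meets with constant probability. A posted curve can imitate any menu whose entries are separated by such intervals. The hindsight seller gains only when many models land in one interval, and independence limits how many do.

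## 6 Evaluation of the Bounds

We test the bounds against explicit markets, with proofs in Appendix C. The first three constructions use *threshold buyers*, who have a fixed value for any model that meets a required metric.

**RQ1: Are the general bounds tight?** Yes, and one family of markets matches all of them.

**Theorem 6.1.** *For every integer $B\ge2$, there is a market with Markov search in which $T=2B-1$, $n=|Q|=B^2$, $H\le2^{B^2}$, $\mu_{\min}\ge2^{-B^2}$, and*

$$\mathrm{CAP}\ge B/7,\qquad \mathrm{Hind}\ge\sqrt{\mathrm{Post}\cdot\mathrm{Wel}/7}.$$

The metric never decreases in this market, so revealing only the best metric so far would change nothing. The hindsight seller in the proof also uses one fixed curve and merely withdraws some models. Thus the right to withdraw models can by itself be worth the whole gap.

**RQ2: Does independent search remove the loss?** No. Theorem 5.1 is tight for $\ell=1$.

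**Theorem 6.2.** *There are markets with $T$ independent, identically distributed draws and $\mathrm{CAP}=\Omega(\log T/\log\log T)$.*

**RQ3: Does it help to quote prices during the search?** An *online rule* prices each model when it is discovered. It may use the entire history, randomize, or decline to offer the model, but it cannot revise an earlier decision.

**Theorem 6.3.** *Let $q_1=1/2$ and $q_{t+1}=q_t\pm2^{-t-1}$, with independent fair signs. There are threshold buyers for whom every online rule earns at most $10\,\mathrm{Hind}/(T+1)$.*

This chain is time-homogeneous, because the current metric determines the step size. It uses $2^T-1$ metrics.

**RQ4: Which assumptions on buyers matter?** Monotonicity cannot be dropped from the square law.

**Proposition 6.4.** *For every even $n$, there is a market with Markov search and $n$ types with non-monotone values in which $\mathrm{Hind}^2\ge(n/16)\,\mathrm{Post}\cdot\mathrm{Wel}$ and $\mathrm{CAP}\ge n/8$.*

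Strengthening monotonicity to single crossing does not help. Here *single crossing* means that the types can be ordered so that each value function minus the preceding one is nonnegative and nondecreasing.

**Proposition 6.5.** *Up to constant factors, the lower bounds on the revenue gap in Theorems 6.1–6.3 hold in terms of $T$, $|Q|$ and $n$ for single-crossing buyers.*

## 7 Conclusion

We have determined, up to constant factors, the worst-case revenue an AutoML platform loses by publishing prices before it searches. The loss is at most of the order of the square root of the ratio of welfare to posted revenue. A large loss therefore requires an exponentially wide range of values. It also requires dependence within the search if it is to be more than logarithmic in $T$.

Our constants are not optimized, so the bounds describe growth rates rather than numerical guarantees for small markets. The best constant in the square law remains open, as does the exact joint dependence on the number and length of restarts.

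## A Omitted Proofs from Section 4

We use two elementary facts. First, removing models other than a buyer's choice leaves her payment unchanged. Also, metric $q$ never brings in more than $w(q)$. Hence

$$\mathrm{opt}(A\cup A')\le\mathrm{opt}(A)+\mathrm{opt}(A'),\qquad \mathrm{opt}(A)\le|A|\,w(\max A).\tag{1}$$

Second, suppose a type with valuation $v$ buys $b'$ at price $p'$ under $x_{S'}$. Then

$$v(q)-\bar x_{S'}(q)\le v(b')-p'\quad\text{for all }q,\qquad \bar x_{S'}(q)\le p'\quad\text{for }q\le b'.\tag{2}$$

Indeed, if $\bar x_{S'}(q)$ is finite, the metric attaining it lies in $S'$ and is worth at least $v(q)$.

### A.1 Proof of Theorem 4.1

We first show that a payment transfers from one search outcome to another.

**Lemma A.1.** *Suppose a type with valuation $v$ buys $b'$ at price $p'>0$ under $x_{S'}$, and put $u'=v(b')$. Suppose $S$ contains $b\le b'$ with $v(b)\ge u'-p'/3$. Let $y$ be any curve that equals $\bar x_{S'}/3$ at every $q\in S$ with $v(q)\ge u'/3$. Then this type pays at least $p'/6$ on $S$ under $y$.*

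*Proof.* Since $p'\le u'$, we have $v(b)\ge u'/3$, so $y(b)\le p'/3$ by (2). Buying $b$ gives utility at least $u'-2p'/3\ge u'/3>0$. The buyer therefore purchases some $q$ with $v(q)\ge u'/3$, and

$$v(q)-\bar x_{S'}(q)/3\ge u'-2p'/3.$$

Subtracting the first inequality in (2) gives $\frac23\bar x_{S'}(q)\ge p'/3$. Thus $y(q)\ge p'/6$. ∎

**Constructing the curve.** Assign metric $q$ the class $\kappa(q)=\lceil\log_4W(q)\rceil$. The class of $S$ is $\kappa(\max S)$, and $\rho_i$ is the probability that it equals $i$. Then

$$\sum_i\rho_i4^i\le4\,\mathrm{Wel}.\tag{3}$$

For each $i$ with $\rho_i>0$, draw $S_i$ from the law of $S$ conditioned on class $i$, and *mark* $i$ with probability $1/2$. All these choices are independent of each other and of $S$. Set $y(q)=\bar x_{S_i}(q)/3$, where $i$ is the smallest marked class with $i\ge\kappa(q)$. If there is no such class, set $y(q)=\infty$.

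**Bounding one type's payment.** Let $V_{\theta,j}=\max\{v^\theta(q):\kappa(q)\le j\}$, with an empty maximum equal to zero. By monotonicity, the same metric attains this maximum for all types. Therefore

$$\sum_\theta\mu(\theta)V_{\theta,j}\le4^j.\tag{4}$$

Fix $\theta$ and a class $i$ with $\rho_i>0$, and condition on $S$ having class $i$. If $\theta$ buys $b$ at price $p$ under $x_S$, put

$$J(S)=\big(v^\theta(b)-p/3,\ v^\theta(b)\big]\subseteq(0,V_{\theta,i}].$$

If she buys nothing, $J(S)$ is empty. For $0<z\le V_{\theta,i}$, define

$$f_{\theta,i}(z)=\Pr[z\in J(S)\mid\text{class }i],\qquad d_{\theta,i}(z)=i-\min\{\kappa(q):v^\theta(q)\ge z/3\}\ge0 .$$

Let $E_z$ be the event that $i$ is marked and the $d_{\theta,i}(z)$ integers immediately below $i$ are not. Its probability is at least $2^{-d_{\theta,i}(z)-1}$. On $E_z$, we have $y(q)=\bar x_{S_i}(q)/3$ for every $q\in S$ with $v^\theta(q)\ge z/3$.

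Let $b',p',u'$ describe the purchase of $\theta$ from $S_i$ under $x_{S_i}$. Suppose that $z\in J(S)\cap J(S_i)$, that $E_z$ holds, and that $b\le b'$. Then $v^\theta(b)\ge z>u'-p'/3$ and $z\le u'$, so Lemma A.1 applies. The buyer pays at least $p'/6=|J(S_i)|/2$ under $y$. Consequently, in every realization her payment is at least

$$\frac12\int\mathbf 1\big[z\in J(S)\cap J(S_i),\ b\le b'\big]\,\mathbf 1[E_z]\,dz .$$

The sets $S$ and $S_i$ are conditionally independent and identically distributed. The first indicator thus has expectation at least $f_{\theta,i}(z)^2/2$, and it is independent of the marks. Averaging over types and classes gives

$$\mathrm{Post}\ge\mathbb E\,\mathrm{rev}(y,S)\ge\frac18\sum_{i,\theta}\rho_i\,\mu(\theta)\int_0^{V_{\theta,i}}f_{\theta,i}(z)^2\,2^{-d_{\theta,i}(z)}\,dz.\tag{5}$$

**Summing over types and classes.** Each interval $J(S)$ has length one third of the hindsight payment, so

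$$\frac{\mathrm{Hind}}3=\sum_{i,\theta}\rho_i\,\mu(\theta)\int_0^{V_{\theta,i}}f_{\theta,i}(z)\,dz.\tag{6}$$

If $d_{\theta,i}(z)=d\ge1$, then $z\le3V_{\theta,i-d}$. By (4),

$$\sum_\theta\mu(\theta)\int_0^{V_{\theta,i}}2^{d_{\theta,i}(z)}\,dz\le4^i+\sum_{d\ge1}2^d\cdot3\cdot4^{i-d}=4\cdot4^i.\tag{7}$$

Apply Cauchy–Schwarz to (6), writing $f=(f\,2^{-d/2})\cdot2^{d/2}$. By (3), (5) and (7),

$$(\mathrm{Hind}/3)^2\le8\,\mathbb E\,\mathrm{rev}(y,S)\cdot16\,\mathrm{Wel}.$$

Hence $\mathrm{Hind}^2\le1152\,\mathrm{Post}\cdot\mathrm{Wel}$, and $1152<34^2$. ∎

### A.2 Proof of Proposition 4.2

Let group $i$ consist of the metrics with $2^{i-1}<w(q)\le2^i$. For a nonempty group, let $g_i$ be its lowest metric and $p_i$ a monopoly price for $g_i$. Choose a residue $r$ modulo 4 uniformly. Price every metric in a group $i\equiv r$ at $p_i/2$, and all other metrics at infinity.

Suppose $\max S$ lies in group $i\equiv r$, and let $a$ be the highest metric in groups at most $i-4$. If there is no such metric, omit the terms involving $a$ below. Consider a type with $v^\theta(g_i)\ge p_i$ and $v^\theta(a)<p_i/2$. She obtains utility at least $p_i/2$ from $\max S$, and less from any lower group on sale. She therefore pays $p_i/2$. The revenue is at least

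$$\frac{p_i}2\Big(\Pr[v^\theta(g_i)\ge p_i]-\Pr[v^\theta(a)\ge p_i/2]\Big)\ge\frac{w(g_i)}2-w(a)\ge2^{i-2}-2^{i-4}\ge\frac3{16}\,w(\max S).$$

Averaging over $r$ gives $\mathrm{Post}\ge\frac3{64}\mathrm{Top}$. ∎

### A.3 Proofs of Theorem 4.3, Corollary 4.4 and Remark 4.5

**Lemma A.2.** *Let $A=\max_{S'}\mathbb E\,\mathrm{rev}(x_{S'},S)$, where $S'$ ranges over the support of $S$. Then $\mathrm{Hind}^2\le4|Q|\cdot\mathrm{Top}\cdot A$.*

*Proof.* Use the groups of Appendix A.2. Let $\rho_i$ now be the probability that $\max S$ lies in group $i$, and let $\mathbb E_i$ and $\Pr_i$ condition on this event. Let $r_S(q)$ be the revenue from metric $q$ under $x_S$. Then $r_S(q)\le w(q)\mathbf 1[q\in S]$.

Draw $S'$ from the conditional law and post $x_{S'}$. A type whose purchase from $S'$ lies in $S$ pays the same amount on $S$. Put $k_i=2^{-i}\sum_{q:w(q)\le2^i}w(q)$. By Cauchy–Schwarz,

$$A\ge\rho_i\sum_q\Pr\nolimits_i[q\in S]\;\mathbb E_ir_S(q)\ge\rho_i\sum_{q:w(q)\le2^i}\frac{(\mathbb E_ir_S(q))^2}{w(q)}\ge\rho_i\,\frac{(\mathbb E_i\,\mathrm{opt}(S))^2}{2^ik_i}.$$

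Each metric contributes at most 2 to $\sum_ik_i$, and $\sum_i\rho_i2^i\le2\,\mathrm{Top}$. Hence

$$\mathrm{Hind}\le\sum_i\sqrt{A\,\rho_i2^ik_i}\le\sqrt{A\cdot2\,\mathrm{Top}\cdot2|Q|}.\qquad∎$$

*Proof of Theorem 4.3.* By (1) and Proposition 4.2, $\mathrm{Hind}\le T\cdot\mathrm{Top}\le22T\,\mathrm{Post}$. By Lemma A.2 and $A\le\mathrm{Post}$, we have $\mathrm{Hind}^2\le88|Q|\,\mathrm{Post}^2$.

For the last bound, we check that $W(q)\le L\,w(q)$.

- Each term $\mu(\theta)v^\theta(q)$ is at most $w(q)$. This gives the factor $n$.
- Integrate $\Pr[v^\theta(q)\ge z]\le w(q)/z$ between the smallest and largest nonzero values. The integral below the smallest value is at most $w(q)$. This gives $1+\ln H$.
- All values of $q$ are at most $w(q)/\mu_{\min}$. Integrating $\min\{1,w(q)/z\}$ up to this point gives $1+\ln(1/\mu_{\min})$.

Thus $\mathrm{Wel}\le L\cdot\mathrm{Top}\le22L\,\mathrm{Post}$. Theorem 4.1 gives $\mathrm{CAP}\le34\sqrt{22L}\le160\sqrt L$. ∎

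*Proof of Corollary 4.4.* Replace each $x_S$ by a 2-approximate menu from [4]. Appendix A.1 and Lemma A.2 use optimality only to identify $\mathbb E\,\mathrm{rev}(x_S,S)$ with Hind, so their inequalities hold with $\mathrm{Hind}/2$ in its place. The curves of Appendix A.1, Appendix A.2 and Lemma A.2 can then be constructed in polynomial time. The preceding proof applies with Post replaced by the largest of their three expected revenues. Output one of the three uniformly at random. ∎

*Proof of Remark 4.5.* Fix a type. Let $v^*$ and $x^*$ be the expected value and expected $x$-price of her purchase under $x$ at zero cost. Let $\hat v$ and $\hat x$ be the same quantities for her optimal policy under $x/2$ at cost $c$. She could imitate her zero-cost behavior, so $\hat v-\hat x/2\ge v^*-x^*/2-cT$. Optimality at zero cost gives $v^*-x^*\ge\hat v-\hat x$. Adding the two yields $\hat x/2\ge x^*/2-cT$. ∎

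## B Omitted Proofs from Section 5

**Lemma B.1.** *Fix $F=\{f_1<\dots<f_k\}\subseteq Q$ and let $I_s=[f_s,f_{s+1})$, with $f_{k+1}=\infty$. If $S$ meets each $I_s$ with probability at least $1/2$, then $\mathrm{opt}(F)\le32\,\mathrm{Post}$.*

*Proof.* Put $p_s=\bar x_F(f_s)$, which is nondecreasing in $s$. Independently for each $s$, offer all of $I_s$ at price $p_s/2$ with probability $1/2$. Offer nothing else.

Consider a type with valuation $v$ who buys $f_s$ at price $p>0$ under $x_F$. By (2), $p_s=p$. Let $t<s$ be the largest index with $p_t<p/2$, if there is one. With probability at least $1/8$, the interval $I_s$ is offered and meets $S$, while $I_t$ is not offered.

On this event the buyer can obtain utility at least $v(f_s)-p/2>0$. By (2), every metric below $I_t$ is worth at most

$$v(f_t)\le v(f_s)-p+p_t<v(f_s)-p/2.$$

So she buys above $I_t$ and pays at least $p/4$. If $t$ does not exist, every offered metric costs at least $p/4$. In either case her expected payment is at least $p/32$. ∎

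*Proof of Theorem 5.1.* For $A\subseteq Q$, let $\lambda(A)=\sum_j\Pr[R_j\cap A\ne\emptyset]$. Scan $Q$ downward, closing an interval as soon as its $\lambda$-value reaches 1. Let $g_1<\dots<g_m$ be the lowest points of the completed intervals, and put $g_0=-\infty$ and $g_{m+1}=\infty$. Then:

- $m\le N\ell=T$, since each run meets at most $\ell$ intervals.
- For $1\le r\le m$, the set $S$ meets $[g_r,g_{r+1})$ with probability at least $1-1/e>1/2$.
- For $0\le r\le m$, the open cell $C_r=(g_r,g_{r+1})$ has $\lambda(C_r)<1$.

**Metrics outside the top cell.** Let $Y$ be the largest number of runs meeting any one cell. A union bound over cells and over sets of $h$ runs gives $\Pr[Y\ge h]\le(T+1)/h!$. Hence $\mathbb EY=O(\log T/\log\log T)$.

For $1\le r\le m$, the interval $(g_{r-1},g_r]$ contains at most $\ell Y+1$ points of $S$. We can therefore split $S\setminus C_m$ into $2(\ell Y+1)$ sets, each having at most one point per interval and using only even or only odd $r$.

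If such a set has $f_s\in(g_{r-1},g_r]$, then $[f_s,f_{s+1})\supseteq[g_r,g_{r+1})$. Lemma B.1 holds for every fixed set with this property, so it holds for every realization of these sets. By (1),

$$\mathrm{opt}(S\setminus C_m)\le64(\ell Y+1)\,\mathrm{Post}.$$

**Metrics in the top cell.** Let $X_j=w(\max(R_j\cap C_m))$, taken as zero if the intersection is empty. For $z>0$ we have $\sum_j\Pr[X_j>z]<1$. Independence and the inequality $1-e^{-a}\ge a/2$ on $[0,1]$ give

$$\Pr[\max_jX_j>z]\ge\tfrac12\sum_j\Pr[X_j>z].$$

Integrating, and using (1) and Proposition 4.2,

$$\mathbb E\,\mathrm{opt}(S\cap C_m)\le\ell\sum_j\mathbb EX_j\le2\ell\,\mathrm{Top}\le44\ell\,\mathrm{Post}.$$

Adding the two parts proves the theorem. ∎

## C Omitted Proofs from Section 6

### C.1 Threshold Buyers

Fix $K\ge2$ and a bijection $\pi:Q\to\{1,\dots,|Q|\}$. For each $u\in Q$, create a type with

$$v^u(q)=K^{\pi(u)}\,\mathbf 1[q\ge u]\qquad\text{and weight }K^{-\pi(u)}.$$

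We leave the weights unnormalized, since normalization scales all revenues and welfare equally.

Type $u$ faces the lowest price among metrics of $S$ that are at least $u$. She pays it if it is at most $K^{\pi(u)}$, in which case we call her *served*. Call $q$ *active* under $x$ if $x(q)\le K^{\pi(q)}$. We use two observations.

- **(a)** Types who all pay one price $p$ contribute at most $p\sum_{j:K^j\ge p}K^{-j}\le2$.
- **(b)** If $\pi$ is increasing on $F\subseteq S$, then $\mathrm{opt}(S)\ge|F|$. To see this, offer only $F$, at prices $K^{\pi(q)}$. Each type in $F$ pays her full value.

A *block market* has metrics $(i,s)\in[G]\times[B]$ in lexicographic order, where $i$ is the block, and

$$\pi(i,s)=(G-i)B+s.$$

Thus $\pi$ increases within blocks and decreases from one block to the next.

**Lemma C.1.** *In a block market, let $Z$ be the number of active metrics of $S$ in the highest block containing one, or zero if there is none. Then $\mathrm{rev}(x,S)\le3+2Z$.*

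*Proof.* If no type is served, the revenue is zero. Otherwise let $g$ be the highest block containing a served type. That type buys a model at price at most $K^{\pi(g,B)}$, and this model is acceptable to every type in a lower block. Those types have $\pi$-values above $\pi(g,B)$, so together they contribute at most $1/(K-1)\le1$.

Types of block $g$ who buy from a higher block all pay the same price. By (a), they contribute at most 2.

If a type $u$ of block $g$ buys a metric $q\ge u$ in block $g$, then $x(q)\le K^{\pi(u)}\le K^{\pi(q)}$, so $q$ is active. No higher block contains an active metric of $S$, since that metric's own type would be served. There are therefore at most $Z$ such metrics $q$, and each contributes at most 2 by (a). ∎

### C.2 Proof of Theorem 6.1

Take a block market with $G=B$ and $K=2$. The chain starts at $(I,1)$, with $I$ uniform in $[B]$, and visits $(I,1),\dots,(I,B)$ at times $1,\dots,B$. At every later step it moves to a uniform metric in the next block, staying put once it is in block $B$. This is a nondecreasing, time-dependent Markov chain with horizon $2B-1$. The stated bounds on $n$, $H$ and $\mu_{\min}$ are immediate.

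By (b), $\mathrm{Hind}\ge B$. Also $\mathrm{Wel}\le B^2$.

Fix a curve, and let $\delta_i$ be the fraction of active metrics in block $i$. If a metric visited in a block above $I$ is active, then $Z=1$. Otherwise $Z=B\delta_I$. Hence

$$\mathbb EZ\le1+\sum_{i=1}^B\frac1B\cdot B\delta_i\prod_{j>i}(1-\delta_j)\le2,$$

because the sum telescopes to $1-\prod_j(1-\delta_j)$. Lemma C.1 gives $\mathrm{Post}\le7$, and both claims follow. ∎

### C.3 Proof of Theorem 6.2

Take a block market with $G=T$ and $B=T^2$, and draw $T$ metrics independently and uniformly. They are distinct with probability at least $1-1/(2T)$.

When $T$ balls are thrown uniformly into $T$ bins, the maximum load is $(1+o(1))\ln T/\ln\ln T$ with probability $1-o(1)$ [15]. By (b), $\mathrm{Hind}=\Omega(\log T/\log\log T)$.

Fix a curve. Let $a_i\le1/T$ be the probability that a draw is an active metric of block $i$, and put $s_i=\sum_{j>i}a_j$. Count the active draws that have no active draw in a higher block. This gives

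$$\mathbb EZ\le\sum_ia_i\,\phi(s_i),\qquad\phi(s)=T(1-s)^{T-1}.$$

The right side is an upper Riemann sum of a decreasing function, with mesh at most $1/T$. It is at most $\int_0^1\phi+\phi(0)/T=2$. By Lemma C.1, $\mathrm{Post}\le7$. ∎

### C.4 Proof of Theorem 6.3

The metrics form a complete binary search tree with $T$ levels, and the search is a uniformly random path from the root to a leaf. Each metric determines its history. Once its random seed is fixed, an online rule is therefore a price curve, and it suffices to bound Post.

Take $K\ge\max\{2,|Q|\}$. Define $\pi$ by recursively listing a node, then its right subtree, then its left subtree. For $u<u'$, we have $\pi(u)<\pi(u')$ exactly when $u'$ is in the right subtree of $u$.

The nodes at which the path turns right, together with its leaf, satisfy (b). Hence $\mathrm{Hind}\ge(T+1)/2$.

Fix a curve and a path. Call type $u$ *tight* if she pays more than $K^{\pi(u)-1}$. Each tight type contributes at most 1, and all other types together contribute at most $|Q|/K\le1$. Let the tight types be $u_1<\dots<u_m$, and let them buy $b_1,\dots,b_m$.

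Among served types, the payment is nondecreasing in the threshold. Tight payments lie in the disjoint ranges $(K^{\pi(u_i)-1},K^{\pi(u_i)}]$. So the payments and the values $\pi(u_i)$ both strictly increase. It follows that $u_i\le b_i<u_{i+1}$ for $i<m$, since otherwise $u_{i+1}$ could buy $b_i$ more cheaply.

Since $u_{i+1}$ lies in the right subtree of $u_i$, the metric $b_i$ either equals $u_i$ or lies in that subtree. Thus $\pi(b_i)\ge\pi(u_i)$, and $b_i$ is active for every $i<m$.

Let $a$ be the first active node at which the path turns left. Let $X$ count the active nodes visited up to and including $a$, or on the whole path if $a$ does not exist. The turns are fair, so $\Pr[X>h]\le2^{-h}$ and $\mathbb EX\le2$.

At most one $b_i$ is visited after $a$. Suppose instead that $b_i<b_j$ both are. They lie in the left subtree of $a$, and hence so does $u_j\in(b_i,b_j]$. Then type $u_j$ could buy $a$ for at most $K^{\pi(a)}\le K^{\pi(u_j)-1}$, contradicting tightness.

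Therefore $m\le X+2$, the revenue is at most $X+3$, and $\mathrm{Post}\le5$. ∎

### C.5 Proof of Proposition 6.4

The metrics are the subsets $A\subseteq[n]$ of size $n/2+1$. Type $j\in[n]$ has weight $2^{-j}$ and value $2^j\mathbf 1[j\in A]$. Choose a uniform $D\subseteq[n]$ of size $n/2$, and let

$$S=\{D\cup\{j\}:j\notin D\}.$$

To generate $S$ by a Markov chain, add two worthless states and give each $D$ its own time window. The chain waits in the first state until a uniformly random window begins. It then lists the corresponding set and moves permanently to the second state.

We have $\mathrm{Wel}=n$. Pricing $D\cup\{j\}$ at $2^j$ shows that $\mathrm{Hind}\ge n/2$.

Now fix a curve. The paying types in $D$ all pay the lowest available price, so they contribute at most 2 by (a). A type $j\notin D$ values only $A=D\cup\{j\}$. Summing over the pairs $(A,j)$ with $j\in A$, these types contribute in expectation

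$$\binom n{n/2}^{-1}\sum_A\sum_{j\in A}2^{-j}\,x(A)\,\mathbf 1[x(A)\le2^j]\le2\binom n{n/2+1}\Big/\binom n{n/2}<2.$$

Hence $\mathrm{Post}\le4$, and both claims follow. ∎

### C.6 Proof of Proposition 6.5

The revenue bounds in Appendices C.2–C.4 hold for every $K\ge\max\{8,|Q|\}$. Take such a $K$, and replace $v^u$ by

$$\tilde v^u=\sum_{u':\,\pi(u')\le\pi(u)}v^{u'}.$$

Ordered by $\pi$, these types satisfy single crossing. With $j=\pi(u)$, we have $0\le\tilde v^u-v^u\le2K^{j-1}$.

Suppose the old type $u$ pays $p$ under $x$. Under $x/2$, the new type can obtain utility at least $K^j/2>2K^{j-1}$. She therefore buys a metric that is at least $u$ and pays at least $p/2$. So Hind falls by at most a factor of two.

Conversely, consider the new type under $x$. If she buys below $u$, she pays at most $2K^{j-1}$. If she buys at or above $u$, let $p$ be the lowest available price there. Then $p\le2K^j$, she pays at most $p+2K^{j-1}$, and the old type pays $p/2$ under $x/2$. Summing over types, the new value of Post is at most

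$$2\,\mathrm{Post}+2|Q|/K\le2\,\mathrm{Post}+2.$$

The old value of Post is at most 7 in each construction, so the gaps persist up to constant factors. ∎
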